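\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\dx{\mathbf{x}}
\def\near{\mathrm{near}}
\def\far{\mathrm{far}}

\title{The Optimal Sample Complexity of Learning\\ Continuous-Time Markov Chains from Discretized Trails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Markov chain (CTMC) is usually seen only at regularly spaced times, so some of its jumps go unrecorded. In their work on mixtures of CTMCs, Spaeh and Tsourakakis showed that $\tilde O(\kappa^2 n/\epsilon^3+\kappa^4/\epsilon^4)$ transitions from a state suffice to learn its row of the rate matrix to total variation error $\epsilon$. Here $n$ is the number of states and $\kappa$ is the ratio of the largest to the smallest exit rate.

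We determine the sample complexity of this problem up to absolute constants. For failure probability $\delta$ and trails that are either stationary or of length at least about $\log(1/\epsilon)$, it is $\Theta(\kappa(n+\log(1/\delta))/\epsilon^2)$. No choice of observation times, even an adaptive one, does better. For short trails with arbitrary starting probabilities we find the exact order of the additional cost at every trail length. It is a factor $1/\epsilon$ for trails of two observations, and it drops to $\min\{n,\log(1/\epsilon)/\log\log(1/\epsilon)\}$ for trails of three. The upper bounds use a regularized matrix logarithm. They assume nothing about mixing or about how often the other states are visited.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Continuous-time Markov chains (CTMCs) describe credit ratings, molecular conformations and the activity of users on online platforms. In most such applications the state is recorded once every $\tau$ units of time, and each record has a cost. If $\tau$ is small, most records repeat the previous state. If $\tau$ is large, several jumps can fall between two records, and direct transitions are confused with indirect ones. We ask how many records are needed when $\tau$ is chosen well.

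Spaeh and Tsourakakis~\cite{ST24} raised this question for mixtures of $L$ CTMCs on $n$ states. Their main estimation result~\cite[Theorem~1]{ST24} concerns one state $y$ of one chain, whose trails have been identified. It states that a number of transitions from $y$ of order
\begin{equation}
\label{eq:old}
\frac{\kappa^2}{\epsilon^3}\Big(n+\frac{\kappa^2}{\epsilon}\Big)\log(Ln)
\end{equation}
suffices to learn row $y$ of the rate matrix to total variation error $\epsilon$, with failure probability $1/\mathrm{poly}(Ln)$. Their estimator reads each observed change of state as a single jump, so $\tau$ must shrink with $\epsilon$. A useful feature of the result is that it is \emph{local}: only the transitions from $y$ are counted.

We keep this feature and replace \eqref{eq:old} by the optimal bound. The answer depends on the number $k$ of observations that follow a visit to $y$, through the factor
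\begin{equation}
\label{eq:phi}
\Phi_1\coloneqq\frac1\epsilon,
\qquad
\Phi_k\coloneqq 1+\min\Big\{\frac nk,\ \frac{u}{\log(e+u)}\Big\}
\quad\text{for } k\ge2,\text{ where } u=\frac{\log(1/\epsilon)}{k}.
\end{equation}
In particular, $\Phi_k\le2$ once $k\ge\min\{n,\log(1/\epsilon)\}$. Our contributions are as follows.

\begin{enumerate}
\item For arbitrary starting probabilities, $O(\kappa\,\Phi_k\,(n+\log(1/\delta))/\epsilon^2)$ visits to $y$, each followed by $k$ observations, suffice (Theorem~\ref{thm:upper}). For $k=1$ this is the count used in \cite{ST24}, and the bound already improves on \eqref{eq:old}.

\item For stationary trails of any length, $O(\kappa(n+\log(1/\delta))/\epsilon^2)$ transitions from $y$ suffice (Theorem~\ref{thm:stationary}).

\item Every learner needs $\Omega(\kappa(n+\log(1/\delta))/\epsilon^2)$ observations, even if it chooses each observation time adaptively (Theorem~\ref{thm:adaptive}).

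\item The factor $\Phi_k$ is necessary for every $k$, whatever the value of $\tau$ (Theorem~\ref{thm:lower}). The first bound is therefore tight in $n,\kappa,\epsilon,\delta$ and $k$ simultaneously.
\end{enumerate}
Corollary~\ref{cor:mixture} transfers the upper bounds to mixtures. All proofs are in the appendix.

\begin{table}[t]
\centering
\caption{Main symbols.}
\label{tab:symbols}
\medskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $L$ & number of states, number of chains\\
$r$, $m$, $\tau$ & number of trails, observations per trail, time between observations\\
$K_{\max}$, $K_{\min}$, $\kappa$ & largest exit rate, smallest exit rate, and their ratio\\
$c_{y,k}$ & number of visits to $y$ followed by at least $k$ observations\\
$c_y=c_{y,1}$ & number of transitions from $y$\\
$\Phi_k$ & cost of short trails, see \eqref{eq:phi}\\
\bottomrule
\end{tabular}
\end{table}

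\subsection{Definitions and Notation}

We use the model and the error measures of \cite{ST24}; see Table~\ref{tab:symbols}. A rate matrix $K\in\R^{n\times n}$ has nonnegative off-diagonal entries and zero row sums. Its row $y$ is $K_y$, and $|K_{yy}|>0$ is the exit rate of $y$. The condition number is $\kappa=K_{\max}/K_{\min}$. We observe $r$ independent trails $\dx=(\dx_0,\dots,\dx_{m-1})$, where $\dx_i$ is the state at time $i\tau$. Each trail is a Markov chain with transition matrix $T=e^{\tau K}$. Every pair $(\dx_i,\dx_{i+1})$ counts as a transition, also when the two states agree.

\begin{definition}[Visits and excursions]
A \emph{$k$-visit} to $y$ is a pair $(\dx,i)$ with $\dx_i=y$ and $i+k\le m-1$. Its \emph{excursion} is $(\dx_i,\dots,\dx_{i+j})$, where $j$ is the smallest positive integer with $j=k$ or $\dx_{i+j}=y$. We write $c_{y,k}$ for the number of $k$-visits and $c_y=c_{y,1}$.
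\end{definition}

Only the ends of the trails separate these counts: $c_y-(k-1)r\le c_{y,k}\le c_y$.

Two rows are compared through the joint law of the time and the destination of the next jump:
\[
\TV(K_y,K'_y)=\frac12\sum_{z\ne y}\int_0^\infty\big|K_{yz}e^{tK_{yy}}-K'_{yz}e^{tK'_{yy}}\big|\,dt .
\]
In a mixture $\mathbf K=(K^1,\dots,K^L)$, each trail independently picks a chain $\ell$ and an initial state $y$ with probability $s^\ell_y$. The rates $K_{\max}$ and $K_{\min}$ then range over all chains, and $c^\ell_{y,k}$ counts visits in the trails of chain $\ell$. The \emph{recovery error} is the average of the above distance over states and chains, minimized over relabelings of the chains.

Throughout, $0<\epsilon,\delta\le1/4$, logarithms are natural, and $c_0=10^{-4}$. The letters $c$ and $C$ denote positive absolute constants.

\section{Related work}
\label{sec:rel}

\paragraph{Learning a discretely observed CTMC}
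Estimating $K$ by the logarithm of an empirical transition matrix is classical, and so is setting negative off-diagonal entries to zero; see Israel, Rosenthal and Wei~\cite{IRW01}. Bladt and S{\o}rensen~\cite{BS05} and Dehay and Yao~\cite{DY07} study the maximum likelihood estimator. Bauer, Seifert and van der Meer~\cite{BSV24} review when $e^{\tau K}$ determines $K$. These works address identifiability, computation and asymptotics for a fixed chain. Recent sample bounds for quantum Markov generators~\cite{ACG26} concern additive error in the coefficients, with initial states prepared by the learner. For the problem studied here, \eqref{eq:old} is the best bound that we know of, and we know of no earlier lower bound.

\paragraph{Learning a discrete-time chain}
Wolfer and Kontorovich~\cite{WK21} give minimax bounds for estimating all rows of a transition matrix. Bensimon, Kontorovich and Wolfer~\cite{BKW26} remove the dependence on mixing under a R\'enyi loss. If all rows of $T$ are estimated accurately, a bound of order $\epsilon^{-2}$ for $K$ follows because the logarithm is Lipschitz near the identity. This does not give a local guarantee. Row $y$ of $\log T$ depends on every row of $T$, and most of those rows may be sampled too rarely to be estimated.

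\paragraph{Off-policy evaluation}
We control the contribution of these rows by a $\chi^2$-type comparison between how much a row matters and how often it is sampled. This idea comes from off-policy evaluation, in particular from Duan and Wang~\cite{DW20} and Yin and Wang~\cite{YW20}. We need a version in the $\ell_1$ norm with no lower bound on the sampling probabilities. We also need to compute how the $\chi^2$ quantity depends on $\tau$ and $k$.

\paragraph{Mixtures of Markov chains}
Mixtures can be separated algebraically from trails of three observations~\cite{GKV16,ST23}, or by clustering long trails~\cite{KTT23,LJPY26}. These methods apply to the discretized chains. They supply the labels that \cite[Theorem~1]{ST24} and our theorems take as given.

\section{Proposed methods}
\label{sec:proposed}

\paragraph{The estimator}
Algorithm~\ref{alg:row} keeps at most one transition from each excursion. We call such a transition a \emph{probe}. This thinning makes the data independent, and it loses only a constant factor. The algorithm then forms an empirical version of $T-I_n$, discards the rows that are implausibly large, and takes a logarithm.

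\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} trails of one chain, a state $y$, the time $\tau$, an integer $k\ge1$ with $c_{y,k}\ge1$\;
\textbf{Output:} an estimate $\hat K_y$\;
Let $N$ be the largest power of two with $N\le c_{y,k}$\;
\For{each of the first $N$ excursions $(z_0,\dots,z_j)$, ordered by trail and then by time}{
Draw $\Gamma$ with $\Pr[\Gamma=i]=2^{-i-1}$ for $i\ge0$; if $\Gamma<j$, record the probe $(z_\Gamma,z_{\Gamma+1})$\;
}
\emph{Stationary variant only:} also record $(\dx_0,\dx_1)$ for every trail with $\dx_0\ne y$\;
\For{each state $z$}{
Let $\tilde A_z$ be the average of $e_{z'}-e_z$ over the probes $(z,z')$, or $0$ if there is none\;
Let $\hat A_z=\tilde A_z$ if $\|\tilde A_z\|_1\le1/2$, and $\hat A_z=0$ otherwise\;
}
Let $w=\tau^{-1}\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\,e_y\hat A^j$\;
Set $\hat K_{yz}=\max\{w_z,0\}$ for $z\ne y$, and $\hat K_{yy}=-\sum_{z\ne y}\hat K_{yz}$\;
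\caption{\label{alg:row}Estimating one row of a rate matrix. The $e_z$ are the unit row vectors.}
\end{algorithm}

Collecting the probes takes $O(rm)$ time. Each term of the series takes $O(n^2)$ time, and the terms decrease geometrically with ratio at most $1/2$.

\subsection{Discretization}
\label{subsec:upper}

The counts are random, so we bound the probability that a count is large and the estimate is nevertheless inaccurate.

\begin{theorem}
\label{thm:upper}
Fix a state $y$ and an integer $k\ge1$, and let $\tau\le c_0/(\Phi_kK_{\max})$. For all $r$, $m$ and starting probabilities, Algorithm~\ref{alg:row} satisfies
\[
\Pr\Big[\,c_{y,k}\ge C\,\frac{n+\log(1/\delta)}{\epsilon^2\,\tau|K_{yy}|}
\ \text{ and }\ \TV(K_y,\hat K_y)>\epsilon\Big]\le\delta .
\]
In particular, for $\tau=c_0/(\Phi_kK_{\max})$ it suffices that $c_{y,k}$ reaches
\[
O\Big(\frac{\kappa\,\Phi_k\,(n+\log(1/\delta))}{\epsilon^2}\Big).
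\]
\end{theorem}

The following informal calculation explains $\Phi_k$. Let $\theta=\tau K_{\max}$ and ignore factors $C^d$. A state $d$ jumps away from $y$ enters row $y$ of the logarithm with weight $\theta^d$. For $d>k\ge2$, it is probed with probability about $(k\theta/d)^d$. Its contribution to the variance is the squared weight over this probability, which is $(\theta d/k)^d$. The states that matter have $d<n$ and $\theta^d\ge\epsilon$. Requiring $\theta d\lesssim k$ for all of them gives $\theta\approx1/\Phi_k$. For $k=1$, no state other than $y$ is probed, and the resulting bias forces $\theta\lesssim\epsilon$.

In stationarity, the initial states of the trails provide the missing probes at distant states. The factor $\Phi_k$ then disappears, and the guarantee holds for the plain transition count $c_y$.

\begin{theorem}
\label{thm:stationary}
Suppose that the trails start from a stationary distribution of $K$ and have any length $m\ge2$. Let $\tau\le c_0/(2K_{\max})$. The stationary variant of Algorithm~\ref{alg:row} with $k=\min\{\lceil\log(1/\epsilon)\rceil,\lfloor m/2\rfloor\}$ satisfies
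\[
\Pr\Big[\,c_{y}\ge C\,\frac{n+\log(1/\delta)}{\epsilon^2\,\tau|K_{yy}|}
\ \text{ and }\ \TV(K_y,\hat K_y)>\epsilon\Big]\le\delta .
\]
In particular, for $\tau=c_0/(2K_{\max})$, $O(\kappa(n+\log(1/\delta))/\epsilon^2)$ transitions from $y$ suffice.
\end{theorem}

\subsection{Lower Bounds}
\label{subsec:lower}

In this section $n\ge8$, $\epsilon\le10^{-3}$, $\kappa\ge1$ and $\Lambda>0$. Let $\mathcal K$ be the set of irreducible rate matrices with $K_{\max}=\Lambda$ and $K_{\min}=|K_{yy}|=\Lambda/\kappa$. A \emph{learner} is a randomized procedure that knows all these parameters and makes a bounded number of observations. It is \emph{correct} on a set of rate matrices if, for each $K$ in the set, its output satisfies $\TV(K_y,\hat K_y)\le\epsilon$ with probability at least $1-\delta$.

One might hope to avoid the factor $\kappa$ by waiting longer in slow states. This does not help.

\begin{theorem}
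\label{thm:adaptive}
Let a learner choose the waiting time before each observation adaptively. Let it also start a new trail at any time, either in a state of its choice or from the stationary distribution $\pi$. If it is correct on the reversible chains in $\mathcal K$ with $\pi(y)\ge1/2$, then on one of them its expected number of observations is at least
\[
c\,\frac{\kappa\,(n+\log(1/\delta))}{\epsilon^2}.
\]
\end{theorem}

For stationary trails of these chains, $\E[c_y]\ge rm/4$. Hence Theorem~\ref{thm:stationary} is tight. Our last theorem shows that Theorem~\ref{thm:upper} is tight for every $k$.

\begin{theorem}
\label{thm:lower}
Let $k\ge1$ and $\tau>0$ be arbitrary. Let a learner observe trails that start in $y$, are sampled every $\tau$ time units, and have at most $k+1$ observations. It may cut trails short and choose their number adaptively. If it is correct on $\mathcal K$, then
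\[
\sup_{K\in\mathcal K}\E_K[c_y]\ \ge\ c\,\frac{\kappa\,\Phi_k\,(n+\log(1/\delta))}{\epsilon^2}.
\]
\end{theorem}

Algorithm~\ref{alg:row} is a learner of this kind. Each trail of length $k+1$ from $y$ has exactly one $k$-visit. The algorithm reads it only up to the first return to $y$, so it reads one transition from $y$ per trail. The minimax sample complexity in this model, optimized over $\tau$, is thus
\[
\Theta\Big(\frac{\kappa\,\Phi_k\,(n+\log(1/\delta))}{\epsilon^2}\Big).
\]

To prove Theorem~\ref{thm:lower} we construct rate matrices that differ in row $y$, but whose discretizations agree \emph{exactly} in all rows except one. That row belongs to a state at the end of a path leaving $y$, which short trails rarely reach.

\subsection{Recovery of a Mixture}
\label{subsec:mixture}

For a mixture, let $a(\dx,\ell)$ be the posterior probability that the trail $\dx$ comes from chain $\ell$. Let $\hat a$ be a soft clustering computed from the unlabeled trails, and put
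\[
\Delta=\E\Big[\min_{\sigma\in S_L}\frac12\sum_{\dx}\sum_{\ell}\big|\hat a(\dx,\sigma(\ell))-a(\dx,\ell)\big|\Big].
\]
We draw a label for each trail independently from $\hat a(\dx,\cdot)$, and run Algorithm~\ref{alg:row} for each label and each state.

\begin{corollary}
\label{cor:mixture}
Let $\tau=c_0/(\Phi_kK_{\max})$. The recovery error exceeds $\epsilon$ with probability at most
\[
\delta+\Delta+\Pr\Big[\min_{\ell,y}c^\ell_{y,k}<C\,\frac{\kappa\,\Phi_k\,(n+\log(L/\delta))}{\epsilon^2}\Big].
\]
For a hard clustering, $\Delta$ may be replaced by the probability that the clustering is not exact.
\end{corollary}

For example, suppose that the labels are known and that the counts are balanced, $c^\ell_{y,k}=\Omega(rm/(Ln))$. Then $rm=O(\kappa\Phi_kLn(n+\log(L/\delta))/\epsilon^2)$ observations suffice in total. The corresponding bound of \cite[Corollary~1]{ST24} is $Ln$ times \eqref{eq:old}.

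\section{Conclusion}

We determined how many discretized observations are needed to learn a row of a rate matrix. The cost is linear in the condition number, and an optimal time between observations is of order $1/(\Phi_kK_{\max})$. Passing from two to three observations per trail removes almost a full factor $1/\epsilon$. We have not optimized the constants. Our lower bounds concern one row of a single chain, and we do not claim that Corollary~\ref{cor:mixture} is optimal when the labels must also be learned.

\begin{thebibliography}{LJPY26}

\bibitem[ACG$^+$26]{ACG26}
I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost, and Z.~Yu.
Near-optimal learning of local Lindbladians. arXiv:2606.20535, 2026.

\bibitem[BKW26]{BKW26}
E.~Bensimon, A.~Kontorovich, and G.~Wolfer.
Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.

\bibitem[BS05]{BS05}
M.~Bladt and M.~S{\o}rensen.
Statistical inference for discretely observed Markov jump processes.
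\emph{J. R. Stat. Soc. B}, 67:395--410, 2005.

\bibitem[BSvdM24]{BSV24}
M.~T. Bauer, U.~Seifert, and J.~van der Meer.
Stroboscopic measurements in Markov networks: Exact generator reconstruction vs.\ thermodynamic inference. arXiv:2412.15642, 2024.

\bibitem[DW20]{DW20}
Y.~Duan and M.~Wang.
Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516, 2020.

\bibitem[DY07]{DY07}
D.~Dehay and J.-F. Yao.
On likelihood estimation for discretely observed Markov jump processes.
\emph{Aust. N. Z. J. Stat.}, 49, 2007.

\bibitem[GKV16]{GKV16}
R.~Gupta, R.~Kumar, and S.~Vassilvitskii.
On mixtures of Markov chains. In \emph{NeurIPS}, 2016.

\bibitem[IRW01]{IRW01}
R.~B. Israel, J.~S. Rosenthal, and J.~Z. Wei.
Finding generators for Markov chains via empirical transition matrices, with applications to credit ratings.
\emph{Math. Finance}, 11, 2001.

\bibitem[KTT23]{KTT23}
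C.~Kausik, K.~Tan, and A.~Tewari.
Learning mixtures of Markov chains and MDPs. In \emph{ICML}, 2023.

\bibitem[LJPY26]{LJPY26}
J.~Lee, Y.~Jedra, A.~Prouti\`ere, and S.-Y. Yun.
Near-optimal clustering in mixture of Markov chains. In \emph{AISTATS}, 2026. arXiv:2506.01324.

\bibitem[Pan08]{Pan08}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete data.
\emph{IEEE Trans. Inf. Theory}, 54, 2008.

\bibitem[ST23]{ST23}
F.~Spaeh and C.~E. Tsourakakis.
Learning mixtures of Markov chains with quality guarantees. arXiv:2302.04680, 2023.

\bibitem[ST24]{ST24}
F.~Spaeh and C.~E. Tsourakakis.
Markovletics: Methods and a novel application for learning continuous-time Markov chain mixtures. arXiv:2402.17730, 2024.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[WK21]{WK21}
G.~Wolfer and A.~Kontorovich.
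Statistical estimation of ergodic Markov chain kernel over discrete state space.
\emph{Bernoulli}, 27, 2021.

\bibitem[YW20]{YW20}
M.~Yin and Y.-X. Wang.
Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Proofs from Section~\ref{subsec:upper}}
\label{app:upper}

We write $X_t$ for the state of the CTMC at time $t$, and
\[
\Lambda=K_{\max},\qquad q=|K_{yy}|,\qquad \theta=\tau\Lambda,\qquad \lambda=\tau q\le\theta,\qquad A=T-I_n .
\]
In this appendix $\theta\le1/16$. Vectors are rows, and matrices carry the submultiplicative norm $\|M\|=\max_z\|M_z\|_1$. Absolute values and inequalities of vectors and matrices are entrywise. Since $1-T_{zz}\le\tau|K_{zz}|$, we have $\|A\|\le2\theta$. Since $\|\tau K\|\le2\theta<\log2$, the power series of the logarithm gives $\log(I_n+A)=\tau K$.

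A superscript $\circ$ denotes restriction to the states other than $y$. On these states we define
\[
p(z)=K_{yz}/q,\qquad Q_{xz}=K_{xz}/\Lambda\ \text{ for }x\ne z,\qquad Q_{zz}=0 .
\]
Then $p$ is a probability vector and $\|Q\|\le1$, so $\|pQ^d\|_1\le1$ for all $d$.

\begin{lemma}
\label{lem:tv}
For any row $\hat K_y$ of a rate matrix, $\TV(K_y,\hat K_y)\le q^{-1}\sum_{z\ne y}|K_{yz}-\hat K_{yz}|$.
\end{lemma}

\begin{proof}
Let $S$ be the sum on the right and $\hat q=|\hat K_{yy}|$, so that $|q-\hat q|\le S$. By the triangle inequality,
\[
2\,\TV(K_y,\hat K_y)\le S\int_0^\infty e^{-qt}dt+\int_0^\infty\hat q\,|e^{-qt}-e^{-\hat qt}|\,dt\le\frac{S+|q-\hat q|}{q}\le\frac{2S}q. \qedhere
\]
\end{proof}

\paragraph{How much a state matters}
Row $y$ of the logarithm is built from the vectors $v_i=e_yA^i$.

\begin{lemma}
\label{lem:demand}
For every $i\ge0$,
\[
|v_i(y)|\le2^{1-i}
\qquad\text{and}\qquad
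|v_i^\circ|\le2^{-i}\cdot16\lambda\sum_{d=0}^{n-2}(8\theta)^d\,pQ^d .
\]
\end{lemma}

\begin{proof}
Let $M=\tau|K|$, so that $\|M\|\le2\theta$ and $|A|\le\sum_{l\ge1}M^l$. Then
\[
\sum_{i\ge0}2^i|A|^i\le I_n+\sum_{l\ge1}\sum_{i=1}^l2^i\binom{l-1}{i-1}M^l\le\sum_{l\ge0}(3M)^l .
\]
Hence $|v_i|\le2^{-i}g$ for $g=e_y\sum_{l\ge0}(3M)^l$. As $\|g\|_1\le1/(1-6\theta)\le2$, the first claim follows.

The identity $g=e_y+3gM$ gives $g^\circ\le3\theta g^\circ+3\lambda g(y)p+3\theta g^\circ Q$. Since $3/(1-3\theta)\le4$, we get $g^\circ\le8\lambda p+4\theta g^\circ Q$. Iterating,
\[
g^\circ\le8\lambda\,p\sum_{d\ge0}(4\theta Q)^d .
\]
The entries of this matrix sum are total weights of walks, with edge weights $4\theta Q$. We shorten the walks by loop erasure: cut a walk at its last visit to its first state, follow the next edge, and repeat. This represents the walk as a path through $d+1\le n-1$ distinct states, with a possibly empty closed walk attached to each. The closed walks at one state have total weight at most $\sum_{l\ge0}(4\theta)^l\le2$. Therefore
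\[
\sum_{d\ge0}(4\theta Q)^d\le\sum_{d=0}^{n-2}2^{d+1}(4\theta Q)^d,
\]
which proves the second claim.
\end{proof}

\paragraph{How often a state is probed}
Formally, a \emph{probe} is a random object that is either void or a pair $(Z,Z')$, such that $Z'$ has law $T_z$ given $Z=z$. We say that it is located at $Z$.

We first check independence. Reveal $\dx_0$ for all trails, and $\dx_1$ for the trails with $\dx_0\ne y$. Then reveal the remaining observations, trail by trail and in order of time. When a $k$-visit is reached, all earlier excursions are complete, and the future of the current trail is still unrevealed. By the strong Markov property, its excursion has a fixed law given everything revealed so far. When the data are exhausted, we append independent fictitious excursions with the same law. This yields an infinite i.i.d.\ sequence of excursions, independent of the additional probes of the stationary variant.

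For a deterministic $N$, let $\hat K_y^{(N)}$ be the estimate computed from the first $N$ excursions of this sequence, together with the additional probes if they are used. Algorithm~\ref{alg:row} returns $\hat K_y^{(N)}$ for a power of two $N\in(c_{y,k}/2,c_{y,k}]$.

\begin{lemma}
\label{lem:supply}
The record taken from one excursion is a probe. The probabilities $\mu_1(z)=\Pr[Z=z]$ satisfy $\mu_1(y)=1/2$. If $k=1$, then $\mu_1^\circ=0$. If $k\ge2$, then
\[
\mu_1^\circ\ge\frac\lambda6\sum_{d\ge0}\Big(\frac\theta3\min\Big\{1,\frac{k-1}{d+1}\Big\}\Big)^d\,pQ^d .
\]
\end{lemma}

\begin{proof}
Given $\Gamma=i$, a pair is recorded exactly when $i\le k-1$ and $z_1,\dots,z_i\ne y$. This event depends only on the first $i$ steps, so the Markov property gives the law of $Z'$. Moreover, $Z=y$ exactly when $\Gamma=0$, and for $k=1$ nothing else is recorded.

Let $1\le i\le k-1$ and $\Gamma=i$. The probe is located at $z\ne y$ if the CTMC leaves $y$ at a time $t<\tau$, avoids $y$ until time $i\tau$, and is then in $z$. We have $K^\circ+\Lambda I_{n-1}\ge\Lambda Q\ge0$ and $i\tau-t\ge i(\tau-t)$. So the vector of the probabilities of these events is
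\[
\int_0^\tau qe^{-qt}\,p\,e^{(i\tau-t)K^\circ}dt
\ \ge\ e^{-i\theta}\int_0^\tau q\,p\,e^{i(\tau-t)\Lambda Q}dt
\ =\ \lambda e^{-i\theta}\sum_{d\ge0}\frac{(i\theta)^d}{(d+1)!}\,pQ^d .
\]
Multiply by $2^{-i-1}$ and sum over $i$. For each $d$, keep only the term $i=\min\{k-1,d+1\}$. The claim follows from $2^{-i-1}e^{-i\theta}\ge\frac123^{-i}\ge\frac163^{-d}$ and $(d+1)!\le(d+1)^d$.
\end{proof}

\paragraph{The error of the logarithm}
The next lemma combines the two estimates. It does not require any row of $\hat A$ other than row $y$ to be accurate.

\begin{lemma}
\label{lem:main}
Compute $\hat K_y$ as in Algorithm~\ref{alg:row} from a fixed finite family of independent probes. Let $\mu(z)$ be the expected number of probes located at $z$. Suppose that, for some $N>0$ and some integer $D\ge0$,
\begin{equation}
\label{eq:cover}
\mu(y)\ge\frac N2
\qquad\text{and}\qquad
\mu^\circ\ge\frac{N\lambda}6\sum_{0\le d<D}(128\theta^2)^d\,pQ^d .
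\end{equation}
Let $\omega=2\theta$ if $\mu^\circ=0$, and $\omega=1$ otherwise. If $n\le\xi\le N\lambda/8$, then with probability at least $1-4e^{-\xi}$,
\[
\TV(K_y,\hat K_y)\le C_1\sqrt{\frac{\xi}{N\lambda}}+64\,\omega\,(8\theta)^D\,\mathbf 1[D<n],
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.}
We have $\|\hat A\|\le1/2$ and $\hat A^j-A^j=\sum_{i<j}A^i(\hat A-A)\hat A^{j-1-i}$. Hence
\begin{equation}
\label{eq:telescope}
\big\|e_y\log(I_n+\hat A)-\tau K_y\big\|_1\le2\sum_{i\ge0}\|v_i(\hat A-A)\|_1 .
\end{equation}
Define two vectors, extended by zero at $y$:
\[
b=16\lambda\sum_{0\le d<D}(8\theta)^dpQ^d,
\qquad
b^*=16\lambda\sum_{D\le d\le n-2}(8\theta)^dpQ^d .
\]
By Lemma~\ref{lem:demand} there is a deterministic decomposition $v_i=v_i(y)e_y+v_i^{\near}+v_i^{\far}$ with $|v_i^{\near}|\le2^{-i}b$ and $|v_i^{\far}|\le2^{-i}b^*$. For $i=0$ we take both parts to be zero.

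For $z\ne y$ we have $\|\hat A_z-A_z\|_1\le\omega$ almost surely. Thus
\begin{equation}
\label{eq:far}
\sum_{i\ge1}\|v_i^{\far}(\hat A-A)\|_1\le\omega\|b^*\|_1\le32\lambda\,\omega\,(8\theta)^D\,\mathbf 1[D<n].
\end{equation}
Since $(8\theta)^{2d}=(128\theta^2)^d\,2^{-d}$, the Cauchy--Schwarz inequality and \eqref{eq:cover} give, for $z\ne y$,
\[
b(z)^2\le256\lambda^2\cdot\frac{6\mu(z)}{N\lambda}\cdot\sum_{d\ge0}2^{-d}(pQ^d)(z).
\]
With the convention $0/0=0$, it follows that
\begin{equation}
\label{eq:chi}
\sum_z\frac{b(z)^2}{\mu(z)}\le\chi\coloneqq\frac{3072\,\lambda}{N}.
\end{equation}

\emph{Step 2: exceptional states.}
Let $N_z$ be the number of probes located at $z$, and put
\[
U=\{z:N_z\le\mu(z)/2\},\qquad V=\{z:\|\tilde A_z\|_1>1/2\}.
\]
Fix a set $S$ of states. If $S\subseteq U$, then at most $\mu(S)/2$ probes are located in $S$. By a Chernoff bound, this has probability at most $e^{-\mu(S)/8}$.

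If $S\subseteq V$, then at each state of $S$ more than a quarter of the probes have $Z'\ne Z$. So the sum $W$ of $\mathbf 1[Z\in S]\,(\mathbf 1[Z'\ne Z]-1/4)$ over all probes is nonnegative. Given $Z$, the event $Z'\ne Z$ has probability at most $\theta$, and $e^{-1/4}(1+(e-1)\theta)\le7/8$. By independence, $\Pr[W\ge0]\le\E[e^W]\le e^{-\mu(S)/8}$.

Take a union bound over all $S$ with $\mu(S)>16\xi$, and use $2^ne^{-2\xi}\le e^{-\xi}$. With probability at least $1-2e^{-\xi}$ we obtain $\mu(U\cup V)\le32\xi$. Since $32\xi\le N/4<\mu(y)$, this event and \eqref{eq:chi} imply
\begin{equation}
\label{eq:exceptional}
y\notin U\cup V
\qquad\text{and}\qquad
\sum_{z\in U\cup V}b(z)\le\sqrt{32\chi\xi}.
\end{equation}

\emph{Step 3: fluctuations.}
In this step we condition only on the locations of the probes, including which probes are void. This fixes $U$ and all $N_z$, and the states $Z'$ remain independent with laws $T_Z$. We use $\|v\|_1=\max_fvf$, where $f$ ranges over the $2^n$ column vectors with entries $\pm1$.

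Suppose that $y\notin U$. Then $(\tilde A_y-A_y)f$ is an average of at least $N/4$ independent centered variables. They are bounded by $2$ and have variance at most $4\lambda$. By Bernstein's inequality and a union bound over $f$, except with probability $e^{-\xi}$,
\begin{equation}
\label{eq:rowy}
\|\tilde A_y-A_y\|_1\le8\sqrt{\frac{\lambda\xi}N}+\frac{11\xi}N\le19\sqrt{\frac{\lambda\xi}N}.
\end{equation}

For $i\ge1$, let $Y_i=\sum_{z\notin U}v_i^{\near}(z)(\tilde A_z-A_z)$. Then $Y_if$ is a sum of independent centered variables, one for each probe located outside $U$. The variable of a probe at $z$ lies in an interval of length $2|v_i^{\near}(z)|/N_z$. By \eqref{eq:chi}, the squares of these lengths sum to
\[
4\sum_{z\notin U}\frac{v_i^{\near}(z)^2}{N_z}\le8\cdot4^{-i}\chi .
\]
By Hoeffding's inequality, except with probability $2^n\sum_{i\ge1}e^{-2\xi-i}\le e^{-\xi}$,
\begin{equation}
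\label{eq:near}
\|Y_i\|_1\le2^{1-i}\sqrt{\chi(2\xi+i)}\qquad\text{for all }i\ge1 .
\end{equation}

\emph{Step 4: conclusion.}
With probability at least $1-4e^{-\xi}$, the bounds \eqref{eq:exceptional}, \eqref{eq:rowy} and \eqref{eq:near} all hold. Then $\hat A_y=\tilde A_y$, so the terms $v_i(y)e_y$ contribute at most $4\cdot19\sqrt{\lambda\xi/N}$ to the sum in \eqref{eq:telescope}. For the near parts,
\[
v_i^{\near}(\hat A-A)=Y_i+\sum_{z\in U}v_i^{\near}(z)(\hat A_z-A_z)-\sum_{z\in V\setminus U}v_i^{\near}(z)\tilde A_z .
\]
The rows $\hat A_z-A_z$ and $\tilde A_z$ have norm at most $2$, so
\[
\sum_{i\ge1}\|v_i^{\near}(\hat A-A)\|_1\le\sum_{i\ge1}2^{1-i}\Big(\sqrt{\chi(2\xi+i)}+\sqrt{32\chi\xi}\Big)=O\Big(\sqrt{\frac{\lambda\xi}N}\Big).
\]
Insert these bounds and \eqref{eq:far} into \eqref{eq:telescope}, and divide by $\lambda=\tau q$. Taking positive parts does not increase the error of an off-diagonal entry, so Lemma~\ref{lem:tv} finishes the proof.
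\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:main} to $\hat K_y^{(N)}$, for which $\mu=N\mu_1$. We first choose $D$ so that \eqref{eq:cover} holds and the second error term is at most $\epsilon/2$.

If $k=1$, take $D=0$. Then $\omega=2\theta$, and the second term is $128\theta\le128c_0\epsilon\le\epsilon/2$.

If $k\ge2$, write $\Phi=\Phi_k$ and take $D=\lceil2k\Phi\rceil\le6(k-1)\Phi$. For $d<D$, the assumption $\theta\le c_0/\Phi$ gives
\[
\frac\theta3\min\Big\{1,\frac{k-1}{d+1}\Big\}\ge\frac{\theta}{18\Phi}\ge128\theta^2 .
\]
So \eqref{eq:cover} follows from Lemma~\ref{lem:supply}. If $\Phi=1+n/k$, then $D\ge n$ and the second term vanishes. Otherwise $\Phi=1+u/\log(e+u)$. From $\log x\le\sqrt x$ we get $e\Phi\ge e+u/\sqrt{e+u}\ge\sqrt{e+u}$, and hence $\Phi\log(e\Phi)\ge u/2$. Therefore $(e\Phi)^{-D}\le e^{-ku}=\epsilon$, and
\[
64(8\theta)^D\le64\,(8ec_0)^D(e\Phi)^{-D}\le\epsilon/2 .
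\]

Now let $h=n+\log(1/\delta)$ and $N_0=24C_1^2h/(\lambda\epsilon^2)$. For each power of two $N\ge N_0/2$, take $\xi=N\lambda\epsilon^2/(4C_1^2)\le N\lambda/8$. The first error term is then $\epsilon/2$. The smallest of these values of $\xi$ is at least $3h\ge h+3$, and each is twice the previous one. Hence
\begin{equation}
\label{eq:union}
\Pr\big[\TV(K_y,\hat K_y^{(N)})>\epsilon\text{ for some power of two }N\ge N_0/2\big]\le8e^{-h-3}\le\delta/2 .
\end{equation}
If $c_{y,k}\ge N_0$, the algorithm returns one of these estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
We prove the theorem with the threshold $10N_0$. Let $\pi$ be the starting distribution, $\bar N=rk\pi(y)$ and $x=\log(6/\delta)$. Let $W_1$ and $W_2$ count the visits to $y$ in the first $k$ and the last $k$ positions of the trails, respectively. Each is a sum of independent variables in $[0,k]$ and has mean $\bar N$. If $k=\lfloor m/2\rfloor$, then $c_y$ is a sum of independent variables in $[0,2k]$ and has mean at most $2\bar N$. By Chernoff bounds, except with probability $3e^{-x}=\delta/2$,
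\[
W_1\ge\bar N/2-kx,\qquad W_2\le2\bar N+kx,\qquad\text{and}\quad c_y\le4\bar N+2kx\ \text{ if }k=\lfloor m/2\rfloor .
\]
Assume these bounds and $c_y\ge10N_0$. Since $2k\le m$, we have $c_{y,k}\ge W_1$, and so $c_y\le c_{y,k}+W_2\le5c_{y,k}+5kx$. Also $kx\le h/\epsilon\le N_0\le c_y/10$. It follows that $c_{y,k}\ge c_y/10\ge N_0$, and that $c_y\le5\bar N$ if $k=\lfloor m/2\rfloor$.

If $k=\lceil\log(1/\epsilon)\rceil$, then $k\ge2$ and $\Phi_k\le2$. The additional probes only increase $\mu$, so \eqref{eq:union} still holds and the theorem follows.

Otherwise $k=\lfloor m/2\rfloor$, and it suffices to prove \eqref{eq:union} for the powers of two $N\le5\bar N$. For such $N$ we verify \eqref{eq:cover} with $D=n$, which makes the second error term vanish. Lemma~\ref{lem:supply} provides the terms with $d\le k-2$, because $\theta/3\ge128\theta^2$. The additional probes add $r\pi^\circ$ to $\mu^\circ$. From $\pi K=0$ and $|K_{zz}|\le\Lambda$ we get $\pi^\circ\ge\pi(y)(q/\Lambda)p+\pi^\circ Q$. Iterating,
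\[
r\pi^\circ\ge\frac{r\pi(y)\lambda}{\theta}\sum_{d\ge0}pQ^d\ge\frac{N\lambda}{5k\theta}\sum_{d\ge0}pQ^d .
\]
For $d\ge k-1$ we have $1/(5k\theta)\ge1/k\ge2^{-d}\ge(128\theta^2)^d$. This provides the remaining terms.
\end{proof}

\section{Proofs from Section~\ref{subsec:lower}}
\label{app:lower}

We keep the notation $q=\Lambda/\kappa$, $\theta=\tau\Lambda$ and $\lambda=\tau q$, but $\theta$ is now arbitrary. Our hard instances $K^\sigma$ are indexed by $\sigma\in\{\pm1\}^J$ and perturb pairs of states in opposite directions, as in \cite{Pan08}. We write $d_H$ for the Hamming distance, and $P_\sigma$ for the law of the learner's transcript and output under $K^\sigma$.

We use one elementary fact repeatedly. Suppose that two distributions agree outside $J$ pairs of points $(i,\pm)$, to which they assign masses $w(1\pm\sigma_i\eta)/(2J)$ and $w(1\pm\sigma_i'\eta)/(2J)$. If $0\le\eta\le1/4$, their Kullback--Leibler divergence is at most
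\begin{equation}
\label{eq:pairs}
w\,\eta\log\frac{1+\eta}{1-\eta}\le3w\eta^2 .
\end{equation}
The next lemma is a standard reduction to testing; compare \cite[Chapter~2]{Tsy09}.

\begin{lemma}
\label{lem:testing}
Suppose that $\TV(K^\sigma_y,K^{\sigma'}_y)=10\epsilon\,d_H(\sigma,\sigma')/J$ for all $\sigma,\sigma'$. Suppose also that, under each $P_\sigma$, the event $\mathcal E_\sigma=\{\TV(K_y^\sigma,\hat K_y)\le1.2\epsilon\}$ has probability at least $1-\delta$. Then
\[
\max_{\sigma,\sigma'}\KL(P_\sigma\|P_{\sigma'})\ge\frac{J+\log(1/\delta)}{32}.
\]
\end{lemma}

\begin{proof}
Take a maximal set of sign vectors with pairwise distances at least $J/4$. By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most an $e^{-J/8}$ fraction of the cube. So the set has size $M\ge\max\{2,e^{J/8}\}$. Its rows are $2.5\epsilon$ apart, so its events $\mathcal E_\sigma$ are disjoint. Fix a member $\sigma'$. Some other member $\sigma$ then has $P_{\sigma'}(\mathcal E_\sigma)\le\delta/(M-1)$. By data processing, $\delta\le1/4$ and $M-1\ge M/2$,
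\[
\KL(P_\sigma\|P_{\sigma'})\ge(1-\delta)\log\frac{M-1}\delta-\log2\ge\frac14\log\frac{M-1}\delta\ge\frac14\Big(\frac J8+\frac12\log\frac1\delta\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Consider a star with center $y$. Group its leaves into $J=\lfloor(n-1)/2\rfloor$ pairs $(i,\pm)$, with at most one leaf left over. Let $\eta=10\epsilon(n-1)/(2J)\le12\epsilon$. Let $p^\sigma$ give mass $(1\pm\sigma_i\eta)/(n-1)$ to $(i,\pm)$, and mass $1/(n-1)$ to a leftover leaf. Under $K^\sigma$, the center jumps at rate $q$ to a leaf drawn from $p^\sigma$, and every leaf returns at rate $\Lambda$. This chain is reversible, lies in $\mathcal K$, and has $\pi(y)=\kappa/(\kappa+1)\ge1/2$. The rows $K_y^\sigma$ have the distances required by Lemma~\ref{lem:testing}.

From any state and after any waiting time, the law of the next observation is $wp^\sigma+(1-w)\nu$, where $w$ and the distribution $\nu$ do not depend on $\sigma$. Here $w$ is the probability of being at a leaf after at least one jump out of $y$. Starting from $y$ and waiting for time $t$, it equals
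\[
\frac q{q+\Lambda}\big(1-e^{-(q+\Lambda)t}\big)\le\frac1\kappa .
\]
Starting from a leaf, the same bound follows by conditioning on the time of arrival at $y$. The stationary distribution also has this form, with $w=1/(\kappa+1)$.

By convexity and \eqref{eq:pairs}, each observation has conditional divergence at most $3\eta^2/\kappa$. By the chain rule, $\KL(P_\sigma\|P_{\sigma'})$ is at most $432\epsilon^2/\kappa$ times the expected number of observations under $P_\sigma$. Lemma~\ref{lem:testing} completes the proof.
\end{proof}

\paragraph{The instances for short trails}
Fix an integer $0\le D\le n/4$ and $\alpha\in(0,1/2]$, and put $\zeta=\alpha\theta$. Let $J=\lfloor(n-D-3)/2\rfloor\ge n/8$. The states are a path $0,1,\dots,D$ with $0=y$, the $2J$ leaves $(i,\pm)$, and two or three remaining states. The remaining states form a directed cycle with rates $\Lambda$. Every leaf jumps at rate $\Lambda$ to one fixed state of this cycle.

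Path state $j$ has exit rate $q_j$, where $q_0=q$ and $q_j=\Lambda$ for $j\ge1$. Let $\beta_j=(1-\alpha)q_j$ for $j<D$, and $\beta_D=q_D$. For a column vector $\gamma$ chosen below, the rates out of the path are
\[
K^\sigma_{j,j+1}=\alpha q_j\quad(j<D),
\qquad
K^\sigma_{j,(i,\pm)}=\frac{\beta_j\pm\sigma_i\gamma_j}{2J}.
\]
We require
\begin{equation}
\label{eq:valid}
|\gamma_0|=10\epsilon q
\qquad\text{and}\qquad
|\gamma_j|\le q_j/4\ \text{ for all }j .
\end{equation}
Then each $K^\sigma$ is a rate matrix, and the rows $K^\sigma_y$ have the distances required by Lemma~\ref{lem:testing}.

These matrices are reducible, but this is harmless. Let $\bar K$ be a rate matrix with the same diagonal and positive off-diagonal entries. Then $(1-\rho)K^\sigma+\rho\bar K\in\mathcal K$ for $0<\rho<1$. The learner makes a bounded number of observations, so the law of its transcript and output converges to $P_\sigma$ in total variation as $\rho\to0$. Hence a learner that is correct on $\mathcal K$ satisfies the hypothesis of Lemma~\ref{lem:testing}, and $\E_\sigma[c_y]\le\sup_{K\in\mathcal K}\E_K[c_y]$.

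To choose $\gamma$, we use the generating function of the Bernoulli numbers and its classical partial fraction expansion,
\[
B(x)=\frac x{e^x-1}=1-\frac x2+\sum_{l\ge1}\frac{2x^2}{x^2+(2\pi l)^2}.
\]
For $D\ge1$, write $B(x)=\sum_{j<D}B_jx^j+x^DR_D(x)$, where the $B_j$ are the Taylor coefficients. The expansion shows that $|B_j|\le1$. For $x\ge0$, the inequality $e^x-1\ge x+x^2/2$ gives
\begin{equation}
\label{eq:R1}
|R_1(x)|=\frac1x-\frac1{e^x-1}\ge\frac1{2+x},
\end{equation}
with the value at $0$ taken by continuity. For even $D\ge2$, expanding each partial fraction as a finite geometric sum gives
\begin{equation}
\label{eq:RD}
|R_D(x)|=\sum_{l\ge1}\frac{2(2\pi l)^{-D}}{1+x^2/(2\pi l)^2}\ge\frac{2(2\pi)^{-D}}{1+x^2/(4\pi^2)}.
\end{equation}

\begin{lemma}
\label{lem:path}
In both of the following cases there is a vector $\gamma$ satisfying \eqref{eq:valid}, such that every learner in Theorem~\ref{thm:lower} has $\KL(P_\sigma\|P_{\sigma'})\le\mathcal I\cdot\E_\sigma[c_y]$ for all $\sigma,\sigma'$.
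\begin{enumerate}
\item[(a)] $D=0$ and $\mathcal I=300\epsilon^2\min\{\theta,1\}/\kappa$.
\item[(b)] Either $D=1$, or $D\ge2$ is even and $\zeta\le1$. Moreover, $\eta\coloneqq10\epsilon/(\zeta^D|R_D(\theta-\lambda)|)\le1/4$, and
\[
\mathcal I=3\eta^2\theta e^{-\theta}\cdot\frac\zeta\kappa\sum_{i=1}^{k-1}e^{-(i-1)\theta}\frac{(i\zeta)^{D-1}}{(D-1)!}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T^\sigma=e^{\tau K^\sigma}$. All leaves have the same outgoing rates, and the total rate from $j$ into the leaves is $\beta_j$. So only the entries of $T^\sigma$ from the path to the leaves can depend on $\sigma$.

(a) Take $\gamma_0=10\epsilon q$. Only row $y$ of $T^\sigma$ depends on $\sigma$. It has the form in \eqref{eq:pairs}, with $\eta=10\epsilon$ and
\[
w=\int_0^\tau qe^{-qt}e^{-\Lambda(\tau-t)}dt\le\frac{\min\{\theta,1\}}\kappa .
\]
The claim follows from the chain rule.

(b) Let $G$ be the restriction of $K^\sigma$ to the path, and let $H=\tau(G+\Lambda I_{D+1})$. All entries of $H$ vanish except
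\[
H_{00}=\theta-\lambda,\qquad H_{01}=\zeta/\kappa,\qquad H_{j,j+1}=\zeta\quad(1\le j<D).
\]
Let $F(x)=(e^x-1)/x=1/B(x)$. Integrating over the time at which the chain leaves the path gives
\begin{equation}
\label{eq:leaf}
T^\sigma_{j,(i,\pm)}=\frac1{2J}\int_0^\tau\big[e^{tG}(\beta\pm\sigma_i\gamma)\big]_j\,e^{-\Lambda(\tau-t)}dt
=\frac{\tau e^{-\theta}}{2J}\big[F(H)(\beta\pm\sigma_i\gamma)\big]_j .
\end{equation}
The spectrum of $H$ is real, and $B$ and $R_D$ are analytic near the real line. We may therefore set
\[
\gamma=\eta\Lambda\,B(H)\,e_D^\top .
\]
We have $H^je_D^\top=\zeta^je_{D-j}^\top$ for $j<D$, and $H^De_D^\top=(\zeta^D/\kappa)e_0^\top$. Also $He_0^\top=(\theta-\lambda)e_0^\top$. Hence
\[
\gamma_0=\eta q\,\zeta^DR_D(\theta-\lambda),
\qquad
\gamma_{D-j}=\eta\Lambda B_j\zeta^j\quad(0\le j<D),
\]
and \eqref{eq:valid} holds. Since $F(H)\gamma=\eta\Lambda e_D^\top$, equation \eqref{eq:leaf} shows that \emph{only row $D$} of $T^\sigma$ depends on $\sigma$. That row gives mass $\theta e^{-\theta}(1\pm\sigma_i\eta)/(2J)$ to $(i,\pm)$. By \eqref{eq:pairs} and the chain rule,
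\[
\KL(P_\sigma\|P_{\sigma'})\le3\eta^2\theta e^{-\theta}\,\E_\sigma[c_D],
\]
where $c_D$ is the number of observed transitions from state $D$.

Charge each such transition to the last transition from $y$ on its trail. That transition started $i$ steps earlier, for some $1\le i\le k-1$. Given the past, the expected charge to any one transition from $y$ is at most
\begin{align*}
\sum_{i=1}^{k-1}\Pr[X_\tau\ne y,\ X_{i\tau}=D\mid X_0=y]
&=\sum_{i=1}^{k-1}\int_0^\tau\alpha qe^{-qt}\,e^{-\Lambda(i\tau-t)}\frac{(\alpha\Lambda(i\tau-t))^{D-1}}{(D-1)!}\,dt\\
&\le\frac\zeta\kappa\sum_{i=1}^{k-1}e^{-(i-1)\theta}\frac{(i\zeta)^{D-1}}{(D-1)!}.
\end{align*}
Cutting trails short can only lower the charge. So $\E_\sigma[c_D]$ is at most this quantity times $\E_\sigma[c_y]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Phi=\Phi_k$. By Lemmas~\ref{lem:testing} and~\ref{lem:path} and $J\ge n/8$, it suffices to find, for each $\theta$, an instance with $\mathcal I=O(\epsilon^2/(\kappa\Phi))$.

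\emph{Case 1: $\min\{\theta,1\}\le10^4/\Phi$.} Lemma~\ref{lem:path}(a) gives the bound. In the remaining cases we may assume $\theta>10^4/\Phi$ and $\Phi>10^4$.

\emph{Case 2: $k=1$.} Here $\theta>10^4\epsilon$. Take $D=1$ and $\alpha=1/2$. By \eqref{eq:R1},
\begin{equation}
\label{eq:eta1}
\eta\le20\epsilon\,(1+2/\theta),
\end{equation}
which is at most $1/4$. The sum in Lemma~\ref{lem:path}(b) is empty, so $\mathcal I=0$. No correct learner exists for such $\theta$.

\emph{Case 3: $k\ge2$ and $\theta>\Phi$.} Again take $D=1$ and $\alpha=1/2$. By \eqref{eq:eta1}, $\eta\le60\epsilon\le1/4$. The sum in Lemma~\ref{lem:path}(b) is at most $2$, so
\[
\mathcal I=O\Big(\frac{\epsilon^2\theta^2e^{-\theta}}\kappa\Big)=O\Big(\frac{\epsilon^2}{\kappa\theta}\Big)=O\Big(\frac{\epsilon^2}{\kappa\Phi}\Big).
\]

\emph{Case 4: $k\ge2$ and $10^4/\Phi<\theta\le\Phi$.} Take $\zeta=5000/\Phi\le1/2$, so that $\alpha=\zeta/\theta\le1/2$. Let $D$ be an even integer in $[k\Phi/16,\,k\Phi/8]$. Then $D\le k(\Phi-1)/4$. By \eqref{eq:phi} and $\Phi\le1+u$,
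\[
D\le\frac n4
\qquad\text{and}\qquad
D\log\Phi\le\frac k4\cdot\frac{u\log(1+u)}{\log(e+u)}\le\frac14\log\frac1\epsilon .
\]
Moreover $0\le\theta-\lambda\le\Phi\le8D$, and in particular $D\ge1250$. So \eqref{eq:RD} gives
\[
|R_D(\theta-\lambda)|\ge\frac{2(2\pi)^{-D}}{1+2D^2}\ge7^{-D}.
\]
Consequently $\eta\le10\epsilon(7/\zeta)^D\le10\epsilon\,\Phi^D\le10\epsilon^{3/4}\le1/4$, and Lemma~\ref{lem:path}(b) applies. Using $\sum_{i=1}^{k-1}i^{D-1}\le k^D/D$ and $D!\ge(D/e)^D$, we obtain
\[
\mathcal I\le\frac{3\eta^2}\kappa\cdot\frac{(k\zeta)^D}{D!}\le\frac{300\epsilon^2}\kappa\Big(\frac{49ek}{\zeta D}\Big)^D .
\]
Finally, $\zeta D\ge5000k/16>98ek$. The last factor is therefore at most $2^{-D}\le1/D\le8/\Phi$.
\end{proof}

\section{Proofs from Section~\ref{subsec:mixture}}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
First run the procedure with the true labels. Given the labels, the trails of chain $\ell$ are independent trails of $K^\ell$. Apply Theorem~\ref{thm:upper} to each of the $Ln$ rows with failure probability $\delta/(Ln)$, and note that $n+\log(Ln/\delta)\le2(n+\log(L/\delta))$. Outside an event of probability $\delta$, every row whose count reaches the stated threshold has error at most $\epsilon$. This proves the bound for the true labels, without the term $\Delta$.

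Now condition on the unlabeled trails and on $\hat a$. The true labels are then independent with laws $a(\dx,\cdot)$. Fix a permutation attaining the minimum in the definition of $\Delta$, and couple each drawn label optimally with the permuted true label. By a union bound, all labels agree except with overall probability at most $\Delta$. When they agree, the two runs give the same output up to relabeling, and hence the same recovery error. For a hard clustering, the two runs agree whenever the clustering is exact.
\end{proof}

\end{document}
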